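# Learning and Testing Markov Chains with Bounded Memory via the Buffered k-cover Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Ding and Li reduce learning and testing a Markov chain to collecting $k$ transitions out of every state, which takes the $k$-cover time. Their reduction keeps partial samples for all states at once. We ask how long the trajectory must be when memory is limited, and show that the answer is determined by the sizes of balls in the commute time metric.

For every irreducible chain, we characterize the time needed when only $m$ states can have partial samples at any moment. For every reversible reference chain, we characterize the local minimax sample complexity of learning with $s$ bits of memory, with a lower bound against all algorithms. For sparse chains, identity testing has the same complexity. The bounds match up to polylogarithmic factors in the time and in the parameters $k$ and $\epsilon$.

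On a graph with edge set $E$, the extra cost of having only $s$ bits is about $|E|\,\mathrm{Vol}(\epsilon^{-2})/(\epsilon^2 s)$, where $\mathrm{Vol}(r)$ is the largest volume of a resistance ball of radius $r$. Thus an expander can be polynomially easier to learn than a cycle with unlimited memory, and polynomially harder with small memory.

**Keywords:** Markov chains, learning and testing, time–space tradeoffs

## 1. Introduction

Let $M=(p_{ij})$ be an irreducible Markov chain on $[n]$, $n\ge2$, with stationary distribution $\pi$ and $\pi_*=\min_i\pi_i$. We observe one trajectory $X_0,X_1,\dots$ and measure errors in the norm $\|M-M'\|_\infty=\max_i\sum_j|p_{ij}-p'_{ij}|$. The successors of a state are i.i.d. samples from its row. Chan et al. (2021) use this to turn any $k$-sample learner or tester for distributions into one for chains. The trajectory length is of the order of the *$k$-cover time* $t_{\rm cov}^{(k)}$, the expected time to visit every state $k$ times.

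This reduction runs $n$ copies of the i.i.d. algorithm side by side. If we could choose which row to sample, we could run them one after another at no extra cost. A trajectory does not give us this choice. How much does that cost when memory is scarce, and which property of the chain decides the cost?

We study the question in two models.

1. **$m$ buffers.** A buffer collects the successors of one state and loses them when it is reassigned. The *buffered $k$-cover time* $t_{\rm cov}^{(k,m)}$ is the least expected time to collect $k$ successors of every state.

2. **$s$ bits.** An arbitrary randomized algorithm reads the trajectory once and keeps $s$ bits between steps. A learner puts its estimate in a write-only table.

Earlier work addresses the following related questions.

- **Learning and testing chains.** Minimax bounds in the infinity norm are due to Wolfer and Kontorovich (2019, 2020). Another distance is studied by Daskalakis et al. (2018), Cherapanamjeri and Bartlett (2019), and Fried and Wolfer (2022). These works do not restrict memory.

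- **Multiple covers.** Winkler and Zuckerman (1996), Ding et al. (2012), and Holmes and Peres (2026) study the time to visit all states many times, with every visit counted. Markov paging (Karlin et al., 2000) has a bounded cache, but its objective is the total number of faults.

- **Memory and communication limits for i.i.d. data.** Tradeoffs for estimation and testing are proved by Shamir (2014), Braverman et al. (2016), Diakonikolas et al. (2019), and Acharya et al. (2020). Raz and Zhan (2020) treat the memory-bounded coupon collector. We use the information inequalities developed in this line of work.

To our knowledge, the dependence of the memory cost on the chain has not been studied. The direct consequence of Chan et al. (2021) is $t_{\rm cov}^{(k,m)}=O(\lceil n/m\rceil t_{\rm cov}^{(k)})$, obtained by handling $m$ states at a time. On the cycle this can be too large by a factor of nearly $n$.

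Let $\kappa(i,j)$ be the commute time between $i$ and $j$, and define the *load*
$$W_k=\max_x\sum_{i:\ \kappa(x,i)\le k/\pi_i}\frac{k}{\pi_i}\qquad(k>0).$$
For every irreducible chain we prove (Theorems 8 and 9) that
$$t_{\rm cov}^{(k,m)}=\tilde\Theta\Big(t_{\rm cov}^{(k)}+\frac{W_{\tilde\Theta(k)}}{m}\Big).$$
The algorithm needs to know only an upper bound on the right side.

Our main result, Theorem 16, gives the corresponding formula in the $s$-bit model for every reversible chain. For the random walk on a known graph with unknown edge weights in $[1/2,2]$, it says that learning to accuracy $\epsilon$ takes
$$\tilde\Theta\bigg(t_{\rm hit}+\frac{|E|}{\epsilon^2}\Big(1+\frac{\mathrm{Vol}(\tilde\Theta(\epsilon^{-2}))}{s}\Big)\bigg)\tag{1}$$
steps. In both formulas, the inner $\tilde\Theta$ means that the upper and lower bounds use arguments differing by a polylogarithmic factor.

The lower bounds come from the fact that visits to nearby states are interleaved, so these states compete for memory. The difficulty in the upper bounds is that distant states can also interfere: between two visits to a hub, the walk may enter any one of many remote regions. Lemma 5 shows that every chain can be divided into $O(\log n)$ levels within which this rarely happens.

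## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1. Excursions and Commute Times

Let $\tau_F$ be the hitting time of a set or state $F$, and $\tau_i^+$ the return time to $i$. Put
$$H(i,j)=\mathbb E_i\tau_j,\qquad \kappa(i,j)=H(i,j)+H(j,i),\qquad h(i)=\max_xH(x,i),\qquad t_{\rm hit}=\max_ih(i).$$
Both $H$ and $\kappa$ satisfy the triangle inequality. For $i\notin F$, let $\mathrm{cap}(i,F)=\pi_i\mathbb P_i(\tau_F<\tau_i^+)$. An *excursion* from $i$ starts at $i$ and ends just before the next visit to $i$. We use the following standard facts (Aldous and Fill, 2002, Chapter 2).

**Lemma 1 (Excursion identities)** *For every irreducible chain:*

1. *An excursion from $i$ has mean length $1/\pi_i$, and its mean number of visits to $j$ is $\pi_j/\pi_i$. In particular, $1/\pi_*\le1+t_{\rm hit}$.*
2. *For $i\ne j$, $\mathrm{cap}(i,\{j\})=1/\kappa(i,j)$. In particular, $1/\pi_i\le\kappa(i,j)\le1/(\pi_ip_{ij})$.*
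3. *Starting from $x$, the mean number of visits to $z$ before $\tau_i$ is $\pi_zg_i(x,z)$, where $g_i(x,z)=H(x,i)+H(i,z)-H(x,z)$.*

Reversing paths shows that time reversal preserves $\mathrm{cap}$ and replaces $g_i(x,z)$ by $g_i(z,x)$.

The next estimate is of the type used by Kahn et al. (2000). We include a proof that does not need reversibility.

**Lemma 2 (Comparison of visit counts)** *Let $\rho\ge\kappa(x,j)$ and $y$ be positive, and let $q\ge0$ be an integer. Let $Y$ count the visits to $j$ before the $(q+1)$st visit to $x$. From any starting state,*
$$\mathbb P\big(Y/\pi_j\ge2q/\pi_x+2\rho y\big)\le2e^{-y}.$$

**Proof** The case $j=x$ is trivial. Otherwise put $\alpha=1/(\pi_x\kappa(x,j))$ and $\beta=1/(\pi_j\kappa(x,j))$. Starting at $j$, the number $G$ of visits to $j$ before $\tau_x$ is geometric with parameter $\beta$. Hence
$$\mathbb Ee^{\beta G/2}=\frac{\beta}{e^{-\beta/2}-1+\beta}\le2 .$$
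An excursion from $x$ reaches $j$ with probability $\alpha$. Combining the initial segment with $q$ excursions gives $\mathbb Ee^{\beta Y/2}\le2(1+\alpha)^q\le2e^{\alpha q}$. Now apply Markov's inequality. ■

### 2.2. Two Models of Memory

**Definition 3 (Buffered $k$-cover time)** *A policy with $m$ buffers chooses a set $O_t$ of at most $m$ states after seeing $X_0,\dots,X_t$. It may be randomized and may depend on $M$. State $i$ is served once it has been visited $k$ times during an interval in which it always belongs to $O_t$. Let $t_{\rm cov}^{(k,m)}$ be the infimum over policies of the expected time to serve all states, from the worst starting state.*

We count the visit at time $0$, so $t_{\rm cov}^{(k,n)}=t_{\rm cov}^{(k)}$. Since $t_{\rm cov}^{(k)}\ge\max\{t_{\rm hit},(k-1)/\pi_*\}$, Lemma 1 gives
$$t_{\rm hit}+k/\pi_*\le4t_{\rm cov}^{(k)}.\tag{2}$$

**Definition 4 ($s$-bit algorithm)** *An $s$-bit algorithm of length $T$ reads $X_0,\dots,X_{T-1}$ in order. At time $t$ it updates an $s$-bit memory by an arbitrary randomized function of $t$, $X_t$ and the current memory. A tester's answer is determined by its final memory. A learner may also write real numbers into the cells of an initially zero table. It may overwrite cells but cannot read them, and its answer is the final table.*

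Section 3 develops the sampling procedure behind both upper bounds. Section 4 treats buffers and irreducible chains, and Section 5 treats bits and reversible chains.

## 3. Collecting Samples with Few Buffers

### 3.1. Dividing a Chain into Levels

Each state at distance more than $\rho$ from $i$ has capacity less than $1/\rho$, but the set of all such states can have much larger capacity. The following lemma removes this obstacle. For a $\rho$-separated set of states, a similar conclusion follows by repeatedly applying Foster's theorem (see Tetali, 1994). We need it without any separation. The levels play the role of Strahler numbers in a tree.

**Lemma 5 (Level lemma)** *For every irreducible chain and every $\rho>0$, there is a map $\mathrm{lev}:[n]\to\{0,\dots,\lfloor\log_2n\rfloor\}$ such that, for each $i$, the set*
$$F_i=\{j:\ \kappa(i,j)>\rho,\ \mathrm{lev}(j)\ge\mathrm{lev}(i)\}$$
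*satisfies $\mathrm{cap}(i,F_i)\le36/\rho$.*

**Proof** Fix a state $o$, put $\alpha=\rho/4$, and define
$$\Psi(i)=\sum_z2^{-g_i(o,z)/\alpha},\qquad \mathrm{lev}(i)=\lfloor\log_2\Psi(i)\rfloor .$$
Informally, $\Psi(i)$ counts the states that lie behind $i$ as seen from $o$. Since $g_i\ge0$ and $g_i(o,i)=0$, we have $1\le\Psi(i)\le n$.

Fix $i$. For every $z$,
$$\mathrm{cap}\big(i,\{x:g_i(x,z)\ge\alpha\}\big)\le1/\alpha,\qquad \mathrm{cap}\big(i,\{x:g_i(z,x)\ge\alpha\}\big)\le1/\alpha.\tag{3}$$
Indeed, an excursion that reaches the first set then visits $z$ at least $\pi_z\alpha$ times on average, whereas the unconditional mean is $\pi_z/\pi_i$. This proves the first bound. The second is the first applied to the reversed chain.

Let $F'=\{j\in F_i:g_i(o,j)<\alpha\}$. By (3), $\mathrm{cap}(i,F_i)\le1/\alpha+\mathrm{cap}(i,F')$, so we may assume $F'\ne\emptyset$. Expanding the definition of $g$ gives
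$$g_j(o,z)=g_i(o,z)-g_i(o,j)+\big(\kappa(i,j)-g_i(j,z)\big).$$
The bracket equals $H(i,j)+H(j,z)-H(i,z)\ge0$. Thus for $j\in F'$ we always have $g_j(o,z)\ge g_i(o,z)-\alpha$. If also $g_i(j,z)<\alpha$, then $g_j(o,z)\ge g_i(o,z)+2\alpha$.

Condition an excursion from $i$ to hit $F'$, and let $\xi$ be its first state in $F'$. By (3), for each $z$,
$$\mathbb P\big(g_i(\xi,z)\ge\alpha\big)\le\frac1{\alpha\,\mathrm{cap}(i,F')}.$$
Since $\mathrm{lev}(\xi)\ge\mathrm{lev}(i)$, we obtain
$$\frac{\Psi(i)}2\le\mathbb E\Psi(\xi)\le\Psi(i)\Big(\frac14+\frac2{\alpha\,\mathrm{cap}(i,F')}\Big).$$
Hence $\mathrm{cap}(i,F')\le8/\alpha$ and $\mathrm{cap}(i,F_i)\le9/\alpha$. ■

### 3.2. Sampling and Holding

A *job* $u$ asks for $k_u\ge1$ consecutive successors of a state $i_u$, called its *site*. Its *length* is $\lambda_u=k_u/\pi_{i_u}$. Several jobs may share a site. The following procedure adapts the sample-and-hold idea of Estan and Varghese (2002).

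> **Algorithm 1: HOLD**
>
> **Input:** a set $A$ of jobs, an integer $D\ge1$, and $m$ empty buffers.
>
> On reading $X_t$, each buffer independently does the following.
>
> 1. If it holds a job $u$ with site $X_{t-1}$, it records $X_t$. If it now has $k_u$ records, it reports them and becomes empty. The job is then *served*.
> 2. For each $v\in A$ with site $X_t$, it tosses a coin with success probability $1/(2Dk_v)$. If some coin succeeds, it discards its contents and takes one of the corresponding jobs.

**Lemma 6 (Time to serve a job)** *Suppose all jobs in $A$ have lengths in $[\rho/4,8\rho]$. Let $u\in A$ have site $i$. Suppose a set $F\not\ni i$ has $\mathrm{cap}(i,F)\le1/(64\rho)$, and at most $D$ jobs of $A$ have sites outside $F$. Then for $y\ge1$ and any starting state, HOLD serves $u$ within $Cy\,(h(i)+\rho+\rho D/m)$ steps with probability at least $1-e^{-y}$.*

**Proof** After the first visit to $i$, divide the trajectory into blocks of $2k_u$ excursions from $i$. The blocks are i.i.d. with mean length $2\lambda_u\le16\rho$. A block meets $F$ with probability at most $2\lambda_u\,\mathrm{cap}(i,F)\le1/4$.

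Let $Z$ be the sum of the success probabilities of the coins that one buffer tosses outside $F$ during a block. By Lemma 1,
$$\mathbb EZ=\sum_{v\in A:\ i_v\notin F}\frac{2\lambda_u\pi_{i_v}}{2Dk_v}=\sum_{v\in A:\ i_v\notin F}\frac{\lambda_u}{D\lambda_v}\le32 .$$
So with probability at least $1/2$, the block avoids $F$ and has $Z\le128$.

Condition on such a block. A buffer serves $u$ if exactly one of its coins succeeds, and that coin was tossed for $u$ at one of the first $k_u$ visits to $i$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this has probability at least $e^{-2Z}/(2D)\ge c/D$. The buffers are independent given the trajectory. Each block therefore serves $u$ with probability at least $c\min\{1,m/D\}$.

By Wald's identity, the expected time to serve $u$ is at most $C(h(i)+\rho+\rho D/m)$. This holds for every starting state and all initial buffer contents. Markov's inequality, applied repeatedly, gives the tail bound. ■

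Reported samples are biased, because a job is more likely to survive when the walk returns quickly. A union bound handles this.

**Lemma 7 (Validity of reports)** *Suppose a procedure errs with probability at most $\delta'$ on $k_u$ i.i.d. samples from row $i_u$. Apply it to every report of $u$ made in the first $T$ steps. Then it ever errs with probability at most $mT\delta'$, even if the chain is reducible.*

**Proof** Generate the chain from independent lists of i.i.d. successors, one list per state. A report consists of $k_u$ consecutive entries of the list of $i_u$, starting at one of its first $T$ positions. Take a union bound over these positions and the $m$ buffers. ■

## 4. The Buffered k-cover Time of Irreducible Chains

In this section each state $i$ carries one job, of length $\lambda_i=k/\pi_i$. Put $\ell=\ln(8nk\,t_{\rm hit})$.

### 4.1. Lower Bound for Irreducible Chains

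**Theorem 8 (Lower bound on the buffered $k$-cover time)** *For every irreducible chain and all $k,m\ge1$,*
$$t_{\rm cov}^{(k,m)}\ge c\big(t_{\rm cov}^{(k)}+W_{ck/\ell}/m\big).$$

**Proof** Clearly $t_{\rm cov}^{(k,m)}\ge t_{\rm cov}^{(k)}\ge1$. Put $T_0=\lceil nk/\pi_*\rceil$ and $b=4\ln(16nT_0)=O(\ell)$. Let $x$ attain $W_{k/b}$, and set
$$U=\{i:\kappa(x,i)\le\lambda_i/b\},\qquad Q=\sum_{i\in U}\lambda_i=bW_{k/b},\qquad T=\lfloor Q/(16m)\rfloor\le T_0 .$$
It suffices to show $t_{\rm cov}^{(k,m)}\ge T/2$ when $T\ge1$. Start the chain from $\pi$.

Apply Lemma 2 to each $i\in U$ and each starting time in $[0,T)$, with $q=\lfloor\pi_x\lambda_i/4\rfloor$, $\rho=\lambda_i/b$ and $y=b/4$. With probability at least $7/8$, every subinterval of $[0,T)$ that contains $k$ visits to some $i\in U$ also contains more than $\pi_x\lambda_i/4$ visits to $x$.

Suppose this event holds and all states are served before time $T$. Count the pairs $(t,i)$ with $t<T$, $X_t=x$ and $i\in O_t$. There are at least $\pi_xQ/4$ of them, so $x$ is visited at least $\pi_xQ/(4m)\ge4\pi_xT$ times. By stationarity and Markov's inequality, that has probability at most $1/4$. Hence every policy takes time at least $T$ with probability at least $5/8$. ■

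### 4.2. Upper Bound for Irreducible Chains

The algorithm does not have to compute the levels. If it ignores the states already served, the levels disappear one at a time.

**Theorem 9 (Upper bound on the buffered $k$-cover time)** *Let $C_1=4\cdot10^4$. There is a policy that is given only $n,k,m,\delta$ and a number*
$$\Lambda\ge t_{\rm hit}+k/\pi_*+W_{C_1k}/m,$$
*and serves all states within $C\Lambda\ln^3(8n\Lambda/\delta)$ steps with probability at least $1-\delta$. Besides its buffers it uses $O(n\ln(8n\Lambda/\delta))$ bits. Consequently,*
$$t_{\rm cov}^{(k,m)}\le C\ell^3\big(t_{\rm cov}^{(k)}+W_{C_1k}/m\big).$$

**Proof** Write $\ell'=\ln(8n\Lambda/\delta)$. First count the visits $N_i$ to each state during $t_0=\lceil C\Lambda\ell'\rceil$ steps. Apply Lemma 2 with $\rho=2t_{\rm hit}$ and $y=t_0/(8t_{\rm hit})$, and take a union bound over $x$, $j$ and $q\le t_0$. With probability at least $1-\delta/2$,
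$$N_j/\pi_j\le2N_x/\pi_x+t_0/2\qquad\text{for all }x,j.$$
Averaging against $\pi$ in either variable gives $t_0/4\le N_i/\pi_i\le5t_0/2$. Thus $\hat\lambda_i=kt_0/N_i$ is within a factor $4$ of $\lambda_i$ and lies in $[1,4\Lambda]$.

Now treat the powers of two $\rho\in[1,4\Lambda]$ in turn. Let $A_\rho=\{i:\rho\le\hat\lambda_i<2\rho\}$ and $D=\lceil m\Lambda/\rho\rceil$. Run $\lfloor\log_2n\rfloor+1$ rounds of HOLD, each of $C\Lambda\ell'$ steps. Each round uses the jobs of $A_\rho$ that are unserved when it starts. The total length is $O(\Lambda\ell'^3)$.

The jobs of $A_\rho$ have lengths in $[\rho/4,8\rho]$. If $j\in A_\rho$ and $\kappa(x,j)\le10^4\rho$, then $j$ contributes at least $\rho$ to the sum defining $W_{C_1k}$ at $x$. So every ball of radius $10^4\rho$ contains at most $D$ states of $A_\rho$.

Take the levels given by Lemma 5 for radius $10^4\rho$. Suppose that at the start of round $q=0,1,\dots$, all unserved states of $A_\rho$ have level at least $q$. If such a state $i$ has level exactly $q$, all the unserved states of $A_\rho$ outside $F_i$ lie within distance $10^4\rho$ of $i$. Lemma 6 applies with $F=F_i$, so $i$ is served in this round except with probability $\delta/(2n)$. Induction on $q$ and a union bound prove the first claim.

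For the last claim, take $\delta=1/2$, repeat until all states are served, and use (2). ■

### 4.3. Learning and Testing Irreducible Chains

**Corollary 10 (Reduction with small memory)** *Suppose distributions on $[n]$ can be learned, or tested for identity, to $\ell_1$ accuracy $\epsilon$ in one pass, with $k$ samples, $b$ bits and error probability $\delta'$. Let $m\le n$, let $\Lambda$ be as in Theorem 9, and put $T=C\Lambda\ln^3(8n\Lambda/\delta)$. Then the same task for chains can be solved with $T$ steps, $\tilde O(n+mb)$ bits and error probability $\delta+n^2T\delta'$. For identity testing, $\Lambda$ need only be valid for the reference chain, and the unknown chain is arbitrary.*

**Proof** Run the i.i.d. algorithm inside each buffer, and apply Theorem 9 and Lemma 7. The learner writes a row whenever a buffer reports it. The tester accepts if every state is served and no row test rejects. A chain with an $\epsilon$-far row can be accepted only if a test of that row errs. ■

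## 5. Learning and Testing Reversible Chains with s Bits

Theorem 8 does not exclude algorithms that compress or combine samples from different states. We now prove bounds that apply to all algorithms.

Fix a reversible reference chain $M$, with conductances $w_{ij}=\pi_ip_{ij}$. Let $\mathcal N(M)$ be the family of random walks given by symmetric conductances $w'$ with $w_{ij}/2\le w'_{ij}\le2w_{ij}$. Algorithms may depend on $M$. They must succeed with probability $9/10$ for every $M'\in\mathcal N(M)$ and every starting state.

Sort row $i$ of $M$ as $p_{i(1)}\ge p_{i(2)}\ge\cdots$. The learner's table has a cell $(i,r)$ for each $r\ge2$, and the remaining entry of a row is determined by the row sum.

Let $T_{\rm learn}(\epsilon,s)$ be the least length of an $s$-bit learner with $\|\hat M-M'\|_\infty\le\epsilon$. Let $T_{\rm test}(\epsilon,s)$ be the least length of an $s$-bit tester distinguishing $M'=M$ from $\|M'-M\|_\infty\ge\epsilon$. Define
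$$J_\epsilon=\{(i,r):\ r\ge2,\ rp_{i(r)}\ge\epsilon\},\qquad \lambda_{ir}(\epsilon)=\frac{r^2p_{i(r)}}{\pi_i\epsilon^2},$$
$$\Phi(\epsilon,s)=\max_{(i,r)\in J_\epsilon}\big(h(i)+\lambda_{ir}(\epsilon)\big)+\frac1s\max_x\sum_{\substack{(i,r)\in J_\epsilon\\ \kappa(x,i)\le\lambda_{ir}(\epsilon)}}\lambda_{ir}(\epsilon).$$
We set $\Phi=0$ if $J_\epsilon$ is empty. Note that $\Phi$ is nonincreasing in $\epsilon$. Throughout this section, $0<\epsilon<1$, $L=\ln(8nt_{\rm hit}/\epsilon)$ and $s\ge CL$.

**Lemma 11 (Stability)** *For $M'\in\mathcal N(M)$, the transition probabilities, stationary probabilities, capacities and commute times are within a factor $4$ of those of $M$. Also $h'(i)\le CL\,h(i)$.*

**Proof** The capacity is the effective conductance divided by the total conductance. The first claim therefore follows from the definitions, Rayleigh monotonicity and Lemma 1.

For the second, let
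$$\mu=\min_{f(i)=0,\ f\not\equiv0}\frac{\frac12\sum_{j,l}w_{jl}(f(j)-f(l))^2}{\sum_{j,l}w_{jl}f(j)^2}.$$
The Green matrix of the chain killed at $i$ has spectral radius $1/\mu$ and row sums $H(x,i)$, so $1/\mu\le h(i)$. The rate-one continuous-time chain has the same mean hitting times, and by the spectral theorem it satisfies $\mathbb P_x(\tau_i>t)\le e^{-\mu t}/\sqrt{\pi_x}$. Hence $h(i)\le(1+\ln(1/\pi_*))/\mu$. The same bounds hold for $M'$, and $\mu'\ge\mu/4$. ■

### 5.1. Upper Bound for Reversible Chains

The levels can now be computed from the reference chain, so the algorithm need not remember which jobs have been served.

**Lemma 12 (Upper bound with $s$ bits)** *Both $T_{\rm learn}(\epsilon,s)$ and $T_{\rm test}(\epsilon,s)$ are at most $CL^4\,\Phi(c\epsilon/L^{3/2},s)$.*

**Proof** Put $\eta=\epsilon/(20L)$. Make each $u=(i,r)\in J_\eta$ a job at site $i$, with
$$k_u=\lceil C_2Lr^2p_{i(r)}/\eta^2\rceil$$
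for a large constant $C_2$. A buffer holding $u$ counts its records and how many of them equal the $r$th state of row $i$. This takes $O(L)$ bits, so we can afford $m\ge\max\{1,cs/L\}$ buffers.

Put $\epsilon'=\eta/\sqrt{2\cdot10^4C_2L}$ and $\Phi=\Phi(\epsilon',s)$. Group the jobs by the power of two $\rho$ with $\rho\le k_u/\pi_i<2\rho$. There are $O(L)$ groups. A job in group $\rho$ belongs to $J_{\epsilon'}$ and has $\lambda_{ir}(\epsilon')\ge10^4\rho$. Hence $\rho\le\Phi$ and $h(i)\le\Phi$. Moreover, each ball of radius $10^4\rho$ contains the sites of at most $D=\lceil s\Phi/\rho\rceil$ jobs of the group.

Split each group by the level of the site, using Lemma 5 for $M$ and radius $10^4\rho$. Run HOLD on each of the resulting $O(L^2)$ sets for $CL^2\Phi$ steps. By Lemma 11, under $M'$ the job lengths lie in $[\rho/4,8\rho]$, and
$$\mathrm{cap}'(i,F_i)\le\frac{144}{10^4\rho}\le\frac1{64\rho},\qquad h'(i)+\rho+\frac{\rho D}m\le CL\Phi .$$
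By Lemma 6, all jobs are served with probability at least $19/20$. The total length is at most $CL^4\Phi=e^{O(L)}$.

Since $\eta/r\le p_{i(r)}$ and $p'_{i(r)}\le4p_{i(r)}$, Bernstein's inequality shows that an empirical frequency from $k_u$ i.i.d. samples errs by more than $\eta/r$ with probability at most $2e^{-C_2L/9}$. By Lemma 7, for $C_2$ large, all reported frequencies have error at most $\eta/r$ with probability at least $19/20$. The union bound over buffers is not needed here, because the frequency is a deterministic function of the report.

The learner writes each reported frequency in its cell. A cell outside $J_\eta$ stays zero and has error at most $4\eta/r$. The error of a row, including its first entry, is thus at most $2\sum_{r=2}^n4\eta/r<\epsilon$.

The tester rejects if some reported frequency differs from $p_{i(r)}$ by more than $\eta/r$. On the events above it accepts $M$. If it accepts $M'$, then $|p'_{i(r)}-p_{i(r)}|\le3\eta/r$ for all $i$ and all $r\ge2$, so $\|M'-M\|_\infty<\epsilon$. ■

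### 5.2. Lower Bound for Reversible Chains

We cut the trajectory into independent blocks and give each block to a different player. The first part of the next lemma is a standard information inequality (compare Shamir, 2014; Acharya et al., 2020). The second part shows that the write-only table cannot act as extra memory.

**Lemma 13 (Protocols with a write-only table)** *Player $b\in[B]$ receives $(Z_{b,a})_{a\in[N]}$, and all these variables are independent under $P$. Obtain $P_a$ by multiplying the law of each $Z_{b,a}$, $b\in[B]$, by a density with values in $[1-\gamma,1+\gamma]$, where $\gamma=1/100$. The players act in order, using private randomness and earlier messages. Each may write in a write-only table and sends one of at most $e^\sigma$ messages.*

*Let $d_a$ be the total variation distance between the laws of the message sequence under $P$ and $P_a$. Then*
$$\frac1N\sum_ad_a\le\gamma\sqrt{B\sigma/N}.$$
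*The laws of the final content of any one cell under $P$ and $P_a$ are at distance at most $d_a+3\gamma$.*

**Proof** Fix a player and the earlier messages. Write the densities as $1+\phi_a$. Under $P$, the $\phi_a$ are independent, centered and bounded by $\gamma$. Let $\bar\phi(y)$ be the conditional mean of the vector $\phi$ given this player's message $y$. By Jensen's inequality and Hoeffding's lemma,
$$P(y)e^{\langle v,\bar\phi(y)\rangle}\le\mathbb Ee^{\langle v,\phi\rangle}\le e^{\gamma^2\|v\|^2/2}.$$
Taking $v=\bar\phi(y)/\gamma^2$ gives $\|\bar\phi(y)\|^2\le2\gamma^2\ln(1/P(y))$.

Now $P_a(y)=P(y)(1+\bar\phi_a(y))$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So the divergences $\mathrm{KL}(P\|P_a)$ for this message sum over $a$ to at most $2\gamma^2\sigma$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give the first claim.

For the second, condition on the whole message sequence. This imposes a separate condition on each player's input and randomness. The players therefore remain independent, and each has a conditional density ratio in $[1-3\gamma,1+3\gamma]$. Let $q_b$ be the conditional probability under $P$ that player $b$ writes in the cell. That player's last write, or the absence of one, can be coupled under the two laws with disagreement probability at most $3\gamma q_b$.

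Couple the players independently. The final contents differ only if some player disagrees and no later player writes under $P$. This has probability at most
$$\sum_b3\gamma q_b\prod_{b'>b}(1-q_{b'})\le3\gamma .$$
Adding the distance $d_a$ between the message sequences completes the proof. ■

For the rest of this subsection, $\eta=KL\epsilon$ for a large absolute constant $K$, and $\lambda_{ir}=\lambda_{ir}(\eta)$. Let $d$ be the largest number of nonzero entries in a row of $M$.

**Lemma 14 (Lower bound from one ball)** *Let $x$ be a state and $\lambda>0$. Let $J\subseteq J_\eta$ be nonempty, with $\lambda\le\lambda_{ir}<2\lambda$ and $\kappa(x,i)\le2\lambda$ for all $(i,r)\in J$. Then*
$$T_{\rm learn}(\epsilon,s)\ge cL\lambda(1+|J|/s).$$
*The same holds for $T_{\rm test}(\epsilon,s)$ if $\eta=KLd\epsilon$.*

**Proof** Consider a learner of length $T$. We may assume $T\le L\lambda(1+|J|)=e^{O(L)}$. The constants chosen below do not depend on $K$, which is fixed last.

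**Step 1. A family of chains.** We use paired perturbations, as in Paninski (2008). For each row $i$ appearing in $J$, let $r_i$ be the largest $r$ with $(i,r)\in J$. Pair the states in positions $(1,2),(3,4),\dots$ of this row, up to position $r_i$. This gives at least $r_i/3$ pairs.

Select each such row independently with probability $1/8$. Call a pair of row $i$ *free* if it contains no selected state other than $i$. A pair is not free with probability at most $1/4$. Hence, independently of whether $i$ is selected, at least half of its pairs are free with probability at least $1/2$.

Let $I$ be the set of selected rows with at least half of their pairs free. Fix a selection with $\sum_{i\in I}r_i\ge\frac1{16}\sum_ir_i\ge|J|/16$. Each $i\in I$ has at least $r_i/6$ free pairs. Index all these pairs by $a\in[N]$, where $N\ge|J|/96$.

For $\theta\in\{-1,0,1\}^N$, define $M^\theta$ as follows. If pair $a$ is $(j,j')$ in row $i$, with $j'$ in the later position, add $\theta_a\Delta_i$ to the conductance of $\{i,j'\}$ and subtract it from that of $\{i,j\}$. Here
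$$\Delta_i=60\pi_i\epsilon/r_i .$$
Because the pairs are free, the modified edges are distinct and the total conductance at each $i\in I$ is unchanged. Therefore
$$p^\theta_{ij'}=p_{ij'}+60\theta_a\epsilon/r_i,\qquad p^\theta_{ij}=p_{ij}-60\theta_a\epsilon/r_i.\tag{4}$$

A modified edge of row $i$ has original conductance $w\ge\pi_ip_{i(r_i)}$. Using $r_ip_{i(r_i)}\ge\eta$ and $\lambda\le\lambda_{ir_i}<2\lambda$, we get
$$\frac1w\le2\lambda,\qquad \frac{\Delta_i}w\le\frac{60}{KL},\qquad \frac{\Delta_i^2}w\le\frac{3600}{K^2L^2\lambda}.\tag{5}$$
In particular, $M^\theta\in\mathcal N(M)$.

Let $V_0$ be the set of endpoints of modified edges. By (5) and Lemma 1, every $j\in V_0$ has $1/\pi_j\le2\lambda$ and $\kappa(x,j)\le4\lambda$. Since $V_0$ contains a state other than $x$, also $1/\pi_x\le4\lambda$.

**Step 2. Independent blocks.** Run $M^\theta$ with $X_0\sim\pi$. Put $q=\lceil\pi_x\lambda L\rceil$, and cut the trajectory just before visits number $q+1,2q+1,\dots$ to $x$. The resulting blocks are independent.

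By Lemma 11, the law of $X_t$ is at most $4\pi^\theta\le16\pi$ for all $t$. So with probability at least $0.99$, the first $T$ states are contained in the first
$$B=\lceil1600\,T/(\lambda L)\rceil$$
blocks. By Lemmas 2 and 11, with probability at least $0.999$, each of these blocks visits each $j\in V_0$ at most $C_3\pi_j\lambda L$ times.

Generate each block from independent Poisson processes, one of rate $w^\theta_{jl}$ for each ordered pair $(j,l)$. The successive departures from $j$ follow the labels $l$ of the successive points in the union of the processes at $j$. Put $S=C_4\lambda L$. For $j\in V_0$, this union has a mean of at least $\pi_jS/2\ge C_4L/4$ points in $[0,S]$. For $C_4$ large, with probability at least $0.998$, all departures from $V_0$ in all $B$ blocks use points in $[0,S]$.

Let $Z_{b,a}$ be the vector of counts on $[0,S]$, in block $b$, of the at most four processes affected by $\theta_a$. These vectors are independent. Given the counts, the points are uniform in $[0,S]$, and all other processes have rates independent of $\theta$. Thus a player holding $(Z_{b,a})_a$ can simulate block $b$ without knowing $\theta$, unless the points run out.

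**Step 3. Bounded densities.** Consider one count $Z$, which is Poisson with mean $(w\pm\theta_a\Delta_i)S$. By (5), $wS\ge L$ and $\Delta_i^2S/w\le C/(K^2L)$. So for $K$ large, the mean is within $\sqrt{wS}$ of $wS$.

Condition $Z$ on $|Z-wS|\le C_5\sqrt{wSL}$. For $C_5$ large, this removes probability at most $10^{-4}/(NB)$. On the remaining range, the log likelihood ratio against $\theta_a=0$ has absolute value at most
$$\Big|Z\ln\Big(1\pm\frac{\Delta_i}w\Big)\mp\Delta_iS\Big|\le2C_5\sqrt{\frac{L\Delta_i^2S}w}+\frac{\Delta_i^2S}w\le\frac CK .$$
For $K$ large, the conditioned laws of $Z_{b,a}$ for any two values of $\theta_a$ have density ratio in $[1-\gamma,1+\gamma]$.

Give the conditioned variables to $B$ players. Each runs the learner on its simulated block, then sends the learner's memory and the number of states read so far. The players stop feeding the learner after $T$ states, or when they run out of points. This is a protocol as in Lemma 13, with $\sigma\le s+\ln(T+1)\le Cs$. Adding up the errors above, it succeeds with probability at least $0.88$ for every $\theta$.

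**Step 4. Decoding.** For $\theta\in\{\pm1\}^N$, estimate $\theta_a$ by the sign of $\hat p_{ij'}-p_{ij'}$, which depends on a single cell. By (4), a successful learner gets at most $r_i/60$ signs wrong in row $i$. This is at most a tenth of the signs in that row. The expected fraction of correct signs is therefore at least $0.79$.

Averaging over $\theta$ and $a$, flipping $\theta_a$ changes the law of its estimate by at least $0.58$ in total variation. Choose a $\theta$ for which the average over $a$ is at least $0.58$. Lemma 13 gives
$$0.58\le3\gamma+\gamma\sqrt{B\sigma/N},$$
so $B\ge cN/s$. Also $B\ge2$, since with one player the entire inputs are at distance at most $\gamma$. Hence $1600\,T/(\lambda L)\ge B/2\ge c(1+|J|/s)$, as claimed.

For testing, replace $\epsilon$ by $d\epsilon$ in $\Delta_i$. Let $P$ correspond to $\theta=0$ and $P_a$ to the $a$th unit vector. Since $r_i\le d$, each of these alternatives is $\epsilon$-far from $M$ by (4). The last message determines the answer, so $d_a\ge0.76$ for all $a$. The same conclusion follows. ■

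**Lemma 15 (Lower bound from hitting times)** *If $(i,r)\in J_\eta$, then $T_{\rm learn}(\epsilon,s)\ge h(i)/5$ and $T_{\rm test}(\epsilon,s)\ge h(i)/5$.*

**Proof** Use Step 1 above with $J=\{(i,r)\}$ and $\theta=(1,\dots,1)$. By (4), $\|M^\theta-M\|_\infty\ge20\epsilon$. So if an algorithm of length $T$ succeeds, the two trajectory laws are at distance at least $0.8$ from every starting state $y$.

Only edges at $i$ were modified. From any other state, the two chains have the same law conditional on not jumping to $i$, and the jump probabilities are within a factor $4$. Coupling them until one jumps to $i$ bounds the distance by $4\,\mathbb P_y(\tau_i\le T)$. Thus $\mathbb P_y(\tau_i\le T)\ge1/5$ for all $y$, which gives $h(i)\le5T$. ■

### 5.3. The Time–Memory Tradeoff

**Theorem 16 (Sample complexity with $s$ bits)** *Let $M$ be any irreducible reversible chain, let $0<\epsilon<1$, and put $L=\ln(8nt_{\rm hit}/\epsilon)$. For all $s\ge CL$,*
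$$c\,\Phi(CL\epsilon,s)\ \le\ T_{\rm learn}(\epsilon,s)\ \le\ CL^4\,\Phi(c\epsilon/L^{3/2},s).$$
*If every row of $M$ has at most $d$ nonzero entries, then*
$$c\,\Phi(CLd\epsilon,s)\ \le\ T_{\rm test}(\epsilon,s)\ \le\ CL^4\,\Phi(c\epsilon/L^{3/2},s).$$

**Proof** The upper bounds are Lemma 12. For the lower bounds, Lemma 15 gives the term $h(i)$. Lemma 14 with $J=\{(i,r)\}$ and $x=i$ gives the term $\lambda_{ir}$.

For the last term, let $x$ attain the maximal sum $W$ in the definition of $\Phi(\eta,s)$. Its summands lie in $[1,n/(\pi_*\epsilon^2)]$, which is covered by $O(L)$ intervals $[\lambda,2\lambda)$. One of these gives a set $J$ with $\lambda|J|\ge cW/L$. Lemma 14 then gives the bound $cW/s$. ■

The testing lower bound applies in particular to testers that must reject all $\epsilon$-far chains, including those outside $\mathcal N(M)$.

**Corollary 17 (Random walks on graphs)** *Let $M$ be the simple random walk on a connected simple graph with $n\ge3$, degrees $d_i$ and effective resistances $R$. Put*
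$$\mathrm{Vol}(\rho)=\max_x\sum_{i:\ R(x,i)\le\rho}d_i,\qquad G(\epsilon,s)=t_{\rm hit}+\frac{|E|}{\epsilon^2}\Big(1+\frac{\mathrm{Vol}(\epsilon^{-2})}s\Big).$$
*For $\epsilon\le1/2$ we have $c\,G(2\epsilon,s)\le\Phi(\epsilon,s)\le2\,G(\epsilon,s)$. Hence (1) holds for $\epsilon\le c/L$.*

**Proof** Here $\kappa=2|E|R$ and $\lambda_{ir}(\epsilon)=2|E|(r/d_i)^2/\epsilon^2$ for $r\le d_i$. This gives the upper bound.

If $d_i\ge2$, the at least $d_i/2$ positions $r>d_i/2$ belong to $J_\epsilon$ and have $\lambda_{ir}(\epsilon)\ge2|E|/(4\epsilon^2)$. This gives the lower bound with the leaves omitted. A ball of radius at least $1$ that contains a leaf also contains its neighbor, so leaves make up at most half of its volume. Finally, $h$ at a leaf exceeds $h$ at its neighbor by at most $2|E|$. ■

**Example 1 (Tradeoffs for graph random walks)** *For $n^{-O(1)}\le\epsilon\le\ln^{-3}n$, the learning complexity is as follows, up to polylogarithmic factors. The first three bounds also hold for identity testing.*

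1. *On bounded-degree expanders, and on tori of fixed dimension at least two, it is $n\epsilon^{-2}(1+n/s)$.*
2. *On the cycle, it is $n^2+n\epsilon^{-2}(1+\min\{n,\epsilon^{-2}\}/s)$.*
3. *On an $n$-vertex graph obtained from a cubic expander by replacing each edge with a path of length $\lceil\epsilon^{-2}\ln^4n\rceil$, it is $n\epsilon^{-2}(1+\epsilon^{-2}/s)$. No connected $n$-vertex graph is easier, since always $\mathrm{Vol}(\rho)\ge\min\{\rho,n\}$.*
4. *On the complete graph, it is $n^2\epsilon^{-2}(1+n^2/s)$.*

At $\epsilon=n^{-1/4}$, an expander takes $\tilde\Theta(n^{3/2})$ steps with unlimited memory and $\tilde\Theta(n^{5/2})$ steps with polylogarithmic memory. The cycle takes $\tilde\Theta(n^2)$ steps in both cases.

## 6. Conclusion and Open Problems

The $k$-cover time measures how long a trajectory takes to produce enough samples. The load measures how many of the corresponding estimation tasks must be in progress together. These two quantities determine the buffered $k$-cover time of every irreducible chain. Their entrywise versions determine the local time–memory tradeoff for learning every reversible chain.

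Several questions remain. Our bounds compare balls whose radii differ by polylogarithmic factors, so they can be far apart where the volume grows very quickly. An example is the two-dimensional torus with $k$ of order $\log^2n$. We also do not know whether the buffered algorithm is optimal among all $s$-bit learners for non-reversible chains. Finally, the identity tester of Corollary 10 needs no promise on the unknown chain but uses $\tilde O(n)$ extra bits, in part to check that every state was served. It would be interesting to find the least memory needed for this check.

## References

J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

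S. O. Chan, Q. Ding, and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. In *ALT*, 2021.

Y. Cherapanamjeri and P. L. Bartlett. Testing symmetric Markov chains without hitting. In *COLT*, 2019.

C. Daskalakis, N. Dikkala, and N. Gravin. Testing symmetric Markov chains from a single trajectory. In *COLT*, 2018.

I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

J. Ding, J. R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175:1409–1471, 2012.

C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

S. Fried and G. Wolfer. Identity testing of reversible Markov chains. In *AISTATS*, 2022.

M. Holmes and Y. Peres. Monotonicity of multiple-cover times under uniform speed-up. arXiv:2612.04666, 2026.

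J. Kahn, J. H. Kim, L. Lovász, and V. H. Vu. The cover time, the blanket time, and the Matthews bound. In *FOCS*, 2000.

A. R. Karlin, S. J. Phillips, and P. Raghavan. Markov paging. *SIAM Journal on Computing*, 30:906–922, 2000.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

R. Raz and W. Zhan. The random-query model and the memory-bounded coupon collector. In *ITCS*, 2020.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

P. Tetali. An extension of Foster's network theorem. *Combinatorics, Probability and Computing*, 3:421–427, 1994.

P. Winkler and D. Zuckerman. Multiple cover time. *Random Structures & Algorithms*, 9:403–411, 1996.

G. Wolfer and A. Kontorovich. Minimax learning of ergodic Markov chains. In *ALT*, 2019.

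G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. In *AISTATS*, 2020.
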